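# Learning Halfspaces When Most Teachers Are Evil

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear classification when every example is labeled once, every teacher labels $n$ random examples, and only a $\beta$ fraction of the teachers are good. The others may collude and may inspect the entire dataset. For all fixed $n$, $\beta>0$ and $\epsilon>0$, we give a quasi-polynomial time algorithm that outputs a list containing a classifier of error at most $\eta+\beta^{-1/n}-1+\epsilon$, where $\eta$ bounds the noise of the good teachers. It needs no margin and no assumption on the instance distribution. We also prove that no polynomial-time statistical query algorithm improves on $\min\{1/2,\ \eta+\beta^{-1/n}-1\}$ by any constant. For a noiseless good majority, a second algorithm attains error $O(1/n)$ in polynomial time.

## 1. Introduction

Large training sets are often labeled by many teachers, each of whom handles only a few examples. Consider a service that shows each visitor fifty random items to classify. Most visitors may be bots run by one operator, who reads all of their items before deciding which answers to falsify. The learner knows only which labels came from the same visitor. Fifty examples are far too few to fit a high-dimensional classifier to any one visitor, so it is not obvious that this information is useful.

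Dekel and Shamir (2009) posed the problem of using it, with neither repeated labeling nor prior knowledge about the teachers. They modified the support vector machine to limit the influence of each teacher, and bounded the damage that evil teachers can do to its objective. Their bound depends on the margins of the good examples, and need not vanish as the number of labels per teacher grows. They assume that most of the data comes from good teachers and is hidden from the evil ones.

Later work falls into three groups. The first tolerates an evil majority by giving the same instance to many teachers and consulting a trusted expert (Awasthi et al., 2017; Meister & Valiant, 2018; Zeng & Shen, 2021). The second studies untrusted batches of examples (Qiao & Valiant, 2018). Its classification results (Jain & Orlitsky, 2020; Konstantinov et al., 2020) assume a good majority, and rely on searches over the hypothesis class that are not known to be efficient for halfspaces. Efficient methods for an evil majority exist for regression, under distributional assumptions (Das et al., 2023; Diakonikolas et al., 2025). The third group applies if we discard the teacher identities. An $\alpha<1/2$ fraction of evil teachers then produces Massart noise. Error about $\alpha$ is attainable in polynomial time (Diakonikolas et al., 2019), and efficient statistical query algorithms cannot do better (Diakonikolas & Kane, 2022; Nasser & Tiegel, 2022).

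In this paper, we show that $n$ labels per teacher reduce the price of evil teachers to
$$\rho=\beta^{-1/n}-1\approx\frac{\ln(1/\beta)}{n},$$
where $\beta$ is the fraction of good teachers. In the example above, if nine visitors in ten are bots, then $\rho<0.048$ in every dimension. Our first algorithm attains this price in quasi-polynomial time under an arbitrary instance distribution. To our knowledge, no subexponential algorithm was known in this setting for $\beta\le1/2$ and constant $n$. We prove a statistical query lower bound with the same expression $\rho$. Our second algorithm runs in polynomial time when the good teachers are noiseless and form a majority. Its error matches the lower bound up to a factor that does not depend on $n$ and tends to one as $\beta\to1$.

These results concern growth with the dimension, and the algorithms are not practical. Also, the lower bound is superpolynomial but smaller than the running time of the first algorithm. We leave open whether an evil majority can be handled in polynomial time, and whether quasi-polynomial time can beat $\rho$.

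## 2. Setting and Notation

Let $\mathcal D$ be a distribution on $\mathcal X\times\{\pm1\}$, where $\mathcal X$ is a set of vectors in $\mathbb Z^d$ with $b$-bit coordinates. Denote its marginal by $\mathcal D_X$ and its conditional label distribution by $p(y|x)$. We assume that some halfspace $f(x)=\operatorname{sign}\langle w,x\rangle$ satisfies
$$p(f(x)|x)\ge1-\eta\qquad\text{for all }x\in\mathcal X,$$
where $0\le\eta\le1/2$. We take $\langle w,x\rangle\ne0$ on $\mathcal X$. A constant coordinate and a small change of the bias reduce any affine halfspace to this case. The error of a classifier $h$, which need not be linear, is $\operatorname{err}(h)=\Pr_{\mathcal D}(h(x)\ne y)$.

There are $k$ teachers. At least $\beta k$ of them, chosen before the data is drawn, are *good*, and the rest are *evil*. Each teacher receives $n$ independent instances from $\mathcal D_X$. A good teacher draws their labels independently from $p$. The evil teachers choose their labels jointly, after seeing all instances and all good labels, but not the learner's random coins. The $n$ labeled examples $(\mathbf x,\mathbf y)$ of one teacher form a *batch*. When $\beta\le1/2$, evil teachers can imitate good teachers of a different halfspace, so the learner must be allowed to output a list.

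A *$\beta$-crowd* is a source of independent batches in which $\mathbf x\sim\mathcal D_X^n$ and the conditional distribution of the labels satisfies
$$P(\mathbf y|\mathbf x)\ \ge\ \beta\prod_{i=1}^np(y_i|x_i)\qquad\text{for all }\mathbf x,\mathbf y.\tag{1}$$
Equivalently, each teacher is good with probability $\beta$, independently of the instances, and otherwise labels the batch as an arbitrary random function of all its instances. Proposition 1 below reduces colluding teachers to crowds, so we design our algorithms for crowds.

We write $z=(x,y)$ for a labeled example. Let $U$ be the distribution of $z$ when $x\sim\mathcal D_X$ and $y$ is a fair coin. The learner can sample from $U$. Unless stated otherwise, $n$, $\beta$, $\eta$ and $\epsilon\in(0,1)$ are fixed, and asymptotic notation hides the dependence on them.

## 3. Cross-Examining Evil Teachers

We start with a thought experiment. Suppose that we could present a labeled example to a pool of teachers and dismiss everyone who disagrees with it. Let $h$ be the majority vote of the current pool, and let $m$ be the average share of that majority over instances. We choose one of two questions with equal probability. A *gold* question is an instance whose majority share is at most $m$, together with its label under $f$. A *contrary* question is a random instance $x$ with the label $-h(x)$.

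At most an $m$ fraction of the pool agrees with the first question, and on average a $1-m$ fraction agrees with the second. So at most half of the pool survives in expectation. A good teacher, however, survives with probability at least $(1-\eta+\operatorname{err}(h))/2$. If $n$ successive votes all had error at least $e$, we would obtain
$$\beta\Big(\frac{1-\eta+e}{2}\Big)^n\le2^{-n},\qquad\text{that is,}\qquad e\le\eta+\rho .$$
Dismissing teachers by gold questions on which the pool is divided is an idea of Awasthi et al. (2017). It appears to require trusted labels, control over the questions, and repeated labeling to determine the vote. We have none of these.

We replace questions by weights. Asking a random question from a distribution $\pi_i$ corresponds to weighting the $i$-th example of every batch by the density of $\pi_i$ with respect to $U$.

We replace gold questions by polynomials. We show that every large set of instances carries a nonnegative polynomial weight of degree $O(\log d)$ under which $f$ is almost constant. We never find this polynomial, but testing all monomials of that degree tests it as well.

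We replace the vote by a *model*, an explicit conditional distribution $Q(\mathbf y|\mathbf x)$ that is corrected whenever it fails a test. The model's vote depends on the unknown weights of the earlier questions. We approximate it by guessing a few samples from those weights.

The parameters of the algorithm are
$$\delta=\frac{\epsilon}{13},\quad \mu=\frac{\delta}{2^{n+1}},\quad \gamma=\frac{\mu}{16d^2},\quad L=2\Big\lceil\frac{2\ln(1/\gamma)}{\delta}\Big\rceil,\quad \Lambda=1+4\gamma^{-L-1},$$
$$s=\Big\lceil\frac{4^n}{\delta^2}\ln\frac{8n2^n\Lambda}{\delta}\Big\rceil,\quad \zeta=\delta\Lambda^{-n},\quad T=\lceil2^{n+2}/\zeta^2\rceil+1 .$$
Thus $L=O(\log d)$, while $s$, $\ln\Lambda$, $\ln(1/\zeta)$ and $\ln T$ are $O(\log^2d)$. For a model $Q$, put $q(z_1,\dots,z_n)=2^nQ(\mathbf y|\mathbf x)$. Then $0\le q\le2^n$ and $\mathbb E_{U^n}q=1$.

**A trial.** For $i=1,\dots,n$, do the following.

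1. Draw $s$ tuples from $U^n$. Define $\hat v_i(z)$ as the average of $q$ over these tuples, after replacing the $i$-th entry of each by $z$.
2. Define the classifier $h_i(x)=\arg\max_y\hat v_i(x,y)$.
3. Draw $t_i$ uniformly from the multiples of $\delta$ in $(0,2^{n+1}]$, and let $S_i=\{x:\max_y\hat v_i(x,y)\le t_i\}$.
4. Apply the normalization procedure of Lemma 1 below to $S_i$. It returns a set $R_i\subseteq S_i$ and a map $g_i:R_i\to[-1,1]^d$.
5. Let $\Psi_i$ consist of the function $\mathbf 1[y\ne h_i(x)]$ and all functions $\mathbf 1[y=c]\,\mathbf 1[x\in R_i]\,\chi(g_i(x))$, where $c\in\{\pm1\}$ and $\chi$ is a monomial of degree at most $L$.

The *tests* of the trial are the products $\psi(\mathbf x,\mathbf y)=\prod_i\psi_i(x_i,y_i)$ with $\psi_i\in\Psi_i$. The *discrepancy* of a test is
$$\Delta(\psi)=\mathbb E_{\mathbf x}\sum_{\mathbf y}\big(P(\mathbf y|\mathbf x)-Q(\mathbf y|\mathbf x)\big)\psi(\mathbf x,\mathbf y).$$

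**The main loop.** Start with the uniform model, and repeat the following for at most $T$ rounds. Run $\lceil2\mu^{-n}\Lambda^{n^2s}\ln(100T)\rceil$ independent trials. Use fresh batches to estimate all their discrepancies to within $\zeta/4$. If every estimate has absolute value at most $3\zeta/4$, output all classifiers $h_i$ of this round and stop. Otherwise, take a test $\psi$ that violates this bound, let $\sigma$ be the sign of its estimate, and set
$$Q(\cdot|\mathbf x)\leftarrow\operatorname{Proj}\Big(Q(\cdot|\mathbf x)+\frac{\sigma\zeta}{2^{n+1}}\psi(\mathbf x,\cdot)\Big),$$
where $\operatorname{Proj}$ is the Euclidean projection onto the probability simplex.

This correction loop is standard (Trevisan et al., 2009; Hébert-Johnson et al., 2018), as is the replacement of an unknown distribution by a small guessed sample (Lipton et al., 2003).

## 4. Theoretical Analysis

We first state and discuss the results, and then prove them. The main theorem is the following.

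**Theorem 1.** *Fix $n\ge1$ and $\epsilon>0$. Given $k=\exp(O(\log^4d))$ teachers, run the algorithm of Sec. 3 on a random subset of their batches. It takes time $\exp(O(\log^4d))\operatorname{poly}(b)$ and outputs at most $\exp(O(\log^4d))$ classifiers. With probability at least $9/10$, one of them satisfies*
$$\operatorname{err}(h)\le\eta+\beta^{-1/n}-1+\epsilon .$$

The algorithm needs to know neither $\beta$ nor $\eta$. If $O(\log^4d)$ trusted examples are available afterwards, they suffice to select a single classifier at an additional cost of $\epsilon$. Without trusted examples, the list can be shortened at the cost of a constant factor in the error.

**Corollary 1.** *Given $\beta$, and with the same resources and confidence, one can output at most $6/\beta$ classifiers, one of which has error at most $C(\eta+\ln(2/\beta)/n)$. Here $C$ is an absolute constant.*

The order $1/\beta$ is necessary, since the teachers can split into $\lfloor1/\beta\rfloor$ groups that follow different halfspaces.

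The first step in the analysis removes collusion. It is a version, for our setting, of the equivalence of adaptive and oblivious adversaries due to Blanc and Valiant (2024). We include a short proof by the conditioning argument known as correlation rounding (Raghavendra & Tan, 2012).

**Proposition 1.** *If $k\ge\operatorname{poly}(m,n,1/\xi)$, then the batches of $m$ distinct random teachers are within total variation distance $\xi$ of $m$ batches drawn from a randomly chosen $\beta$-crowd.*

The next two lemmas construct the gold questions. The first is a routine consequence of the Forster transform.

**Lemma 1.** *There is a procedure that, given a membership test for $S\subseteq\mathcal X$, uses $\operatorname{poly}(d,1/\mu)$ instances and $\operatorname{poly}(d,b,1/\mu)$ operations and tests, and returns $R\subseteq S$ and $g:R\to[-1,1]^d$ with the following property. If $\mathcal D_X(S)\ge\mu$, then with probability at least $1-1/(4n)$ there is a vector $w'$ with $\|w'\|_1=1$ such that $u(x)=\langle w',g(x)\rangle$ has sign $f(x)$ on $R$ and $\mathbb E[\mathbf 1_R|u|]\ge\gamma$.*

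**Lemma 2.** *Let $u:R\to[-1,1]\setminus\{0\}$ satisfy $\mathbb E[\mathbf 1_R|u|]\ge\gamma$. There are a sign $c$ and a nonnegative univariate polynomial $\phi$, of degree at most $L$ and with coefficients of total absolute value at most $4$, such that*
$$Z:=\mathbb E[\mathbf 1_R\,\phi(u)]\ge\gamma^{L+1}\qquad\text{and}\qquad\mathbb E\big[\mathbf 1_R\,\phi(u)\,\mathbf 1[\operatorname{sign}u\ne c]\big]\le\delta Z .$$

Alman et al. (2026) and Lu (2026) also use the Forster transform to isolate one side of an unknown halfspace. They do so with random spherical caps, at a cost exponential in about $\sqrt d$. We can use polynomial weights instead because our algorithm never has to identify the weight. The logarithmic degree parallels that of rational approximations to the sign function (Beigel et al., 1995).

Finally, we make the thought experiment precise. Call a trial *revealing* if there are distributions $\pi_1,\dots,\pi_n$ on labeled examples such that

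- (a) the density of $\pi_i$ with respect to $U$ is a linear combination of members of $\Psi_i$, with coefficients of total absolute value at most $\Lambda$;
- (b) $\mathbb E_{\pi_i}[2p(y|x)]\ge1-\eta-\delta+\operatorname{err}(h_i)$ for every $i$;
- (c) $\mathbb E_{\pi_1\times\dots\times\pi_n}\,q\le1+5n\delta$.

**Proposition 2.** *For every model $Q$, a trial is revealing with probability at least $\frac12\mu^n\Lambda^{-n^2s}$.*

We now turn to the proofs.

*Proof of Proposition 1.* Order the teachers at random. Let $W_t$ consist of the indicator that teacher $t$ is good, the teacher's instances, and the labels that the teacher would give if good. Let $Y_t$ be the labels actually given, and put $Z_t=(W_t,Y_t)$. The sequence $Z_1,\dots,Z_k$ is exchangeable.

Let $\beta'\ge\beta$ be the exact fraction of good teachers, and let $\nu=\operatorname{Bernoulli}(\beta')\times\mathcal D^n$. The law of $(W_1,\dots,W_k)$ is $\nu^k$ conditioned on an event of probability at least $1/(k+1)$. Its divergence from $\nu^k$ is therefore at most $\ln(k+1)$. Define
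$$a_t=\mathbb E\,\mathrm{KL}\big(\operatorname{law}(W_{t+1}|Z_{\le t})\,\|\,\nu\big),\qquad e_t=H(Y_{t+1}|W_{t+1},Z_{\le t}).$$
By exchangeability and the superadditivity of divergence from a product measure,
$$(k-t)a_t\le\mathbb E\,\mathrm{KL}\big(\operatorname{law}(W_{>t}|Z_{\le t})\,\|\,\nu^{k-t}\big)\le\ln(k+1)+tn .$$
For the second inequality, conditioning on $W_{\le t}$ leaves divergence at most $\ln(k+1)$ by the chain rule, and conditioning further on $Y_{\le t}$ adds at most its entropy. Also, $e_t$ is nonincreasing and lies in $[0,n]$. Hence for any $J$, some $j<J$ satisfies $e_j-e_{j+m}\le mn/J$.

Given $Z_{\le j}$, define a distribution $P_j$ as follows. Draw $W\sim\nu$, and draw $Y$ from the law of $Y_{j+1}$ given $Z_{\le j}$ and $W_{j+1}=W$. Where this law is undefined, use the good labels. Good teachers report their good labels under $P_j$, so $P_j$ generates a $\beta$-crowd. The chain rule and exchangeability give
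$$\mathbb E\,\mathrm{KL}\big(\operatorname{law}(Z_{j+1},\dots,Z_{j+m}|Z_{\le j})\,\|\,P_j^m\big)=\sum_{t=j}^{j+m-1}(a_t+e_j-e_t)\le m\,\frac{\ln(k+1)+(J+m)n}{k-J-m}+\frac{m^2n}{J}.$$
With $J=\lceil m^2n/\xi^2\rceil$ and $k$ a large enough polynomial, this is at most $2\xi^2$. Pinsker's inequality completes the proof. □

*Proof of Lemma 1.* We use the Forster decomposition of Diakonikolas et al. (2023, Theorem 1.5 and Proposition 7.1). Given a multiset of nonzero rational points in $\mathbb R^d$, it finds in randomized polynomial time a subspace $V$ of dimension $r\ge1$ and an isomorphism $A:V\to\mathbb R^r$ with two properties. First, $V$ contains at least an $r/d$ fraction of the points. Second, the vectors $Ax/\|Ax\|_2$, for the points in $V$, have second moment matrix at least $I/(2r)$.

Apply this to the sampled instances that fall in $S$. Return $R=S\cap V$ and $g(x)=Ax/\|Ax\|_\infty$, padded with zeros. If too few instances fall in $S$, or the decomposition fails, return $R=\emptyset$.

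Choose $w'$ with $\|w'\|_1=1$ so that $\langle w',Ax\rangle$ is a positive multiple of $\langle w,x\rangle$ on $V$. The quantity
$$\tau(x)=\frac{\langle w',Ax\rangle^2}{\|w'\|_2^2\,\|Ax\|_2^2}\in[0,1]$$
has average at least $1/(2r)$ over the sample points in $V$. It is therefore at least $1/(4r)$ on at least a $1/(4r)$ fraction of them. So the event $\{x\in V,\ \tau(x)\ge1/(4d)\}$ has frequency at least $1/(4d)$ among the sample points in $S$.

This event is an intersection of two quadratic inequalities, and such sets have VC dimension $O(d^2)$. By uniform convergence, with the required confidence, its probability conditioned on $S$ is at least $1/(8d)$. On this event, $|u|\ge\sqrt{\tau}\,\|w'\|_2\ge1/(2d)$. Hence $\mathbb E[\mathbf 1_R|u|]\ge\mu/(16d^2)=\gamma$. □

*Proof of Lemma 2.* Put $m_j=\mathbb E[\mathbf 1_R|u|^j]$ and $r_j=m_{j+1}/m_j$. The hypothesis and the Cauchy–Schwarz inequality give $\gamma\le r_0\le r_1\le\dots\le1$. The product of $r_{j+1}/r_j$ over the $L/2$ even indices $j\le L-2$ is thus at most $1/\gamma$. One such index has
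$$r_{j+1}/r_j\le\gamma^{-2/L}\le e^{\delta/2}\le1+\delta .$$
Write $r=r_j$ and $\phi_\pm(t)=t^j(r\pm t)^2$. Both polynomials are nonnegative and meet the bounds on the degree and the coefficients. Moreover,
$$\mathbb E[\mathbf 1_R(\phi_+(u)+\phi_-(u))]=2(r^2m_j+m_{j+2})\ge4r^2m_j .$$
Choose $c$ so that $\phi=\phi_c$ has $Z\ge2r^2m_j$. Since $r\ge\gamma$ and $m_j\ge\gamma^{j+1}$, we get $Z\ge\gamma^{L+1}$. Where $\operatorname{sign}u\ne c$, we have $\phi(u)=|u|^j(r-|u|)^2$. Finally,
$$\mathbb E\big[\mathbf 1_R|u|^j(r-|u|)^2\big]=r^2m_j\Big(\frac{r_{j+1}}{r_j}-1\Big)\le\delta Z.\qquad\square$$

*Proof of Proposition 2.* We define an *ideal trial*, which knows $w$ and constructs $\pi_1,\dots,\pi_n$ as it goes. At step $i$, it differs from a real trial in two ways. It draws its $s$ tuples from $\pi_1\times\dots\times\pi_{i-1}\times U^{n-i+1}$. It also chooses $t_i$ as the least multiple of $\delta$ that is at least $\delta+\mathbb E_x\max_y\hat v_i(x,y)$.

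By Markov's inequality, $\mathcal D_X(S_i)\ge\delta/t_i\ge\mu$. So the conclusion of Lemma 1 holds except with probability $1/(4n)$. If it fails, set $\pi_i=U$. Otherwise, take $\phi$, $c$ and $Z$ from Lemma 2, and define
$$\frac{d\pi_i}{dU}(x,y)=\mathbf 1[y=c]\,\mathbf 1[x\in R_i]\,\frac{\phi(u(x))}{Z}+\mathbf 1[y\ne h_i(x)] .$$
This is an equal mixture of two probability distributions. The gold component is supported on $S_i\times\{c\}$, and has $y=f(x)$ with probability at least $1-\delta$. The contrary component has $x\sim\mathcal D_X$ and $y=-h_i(x)$.

The expectation of $p(y|x)$ is at least $1-\eta-\delta$ under the first component, and equals $\operatorname{err}(h_i)$ under the second. This proves (b). Since $\|w'\|_1=1$, the expansion of $\phi(u)$ in monomials of $g_i$ has coefficients of total absolute value at most $4$. This proves (a), and also shows that $d\pi_i/dU\le\Lambda$.

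For (c), let $\sigma_i$ be the expectation of $q$ under $\pi_1\times\dots\times\pi_i\times U^{n-i}$, so that $\sigma_0=1$. Let $v_i(z)$ be the expectation of $\hat v_i(z)$ given the earlier steps. Then $\mathbb E_Uv_i=\sigma_{i-1}$ and $\mathbb E_{\pi_i}v_i=\sigma_i$. For each $z$, Hoeffding's inequality gives
$$\Pr\big(|\hat v_i(z)-v_i(z)|>\delta\big)\le2e^{-2s\delta^2/4^n}\le\frac{\delta}{4n2^n\Lambda}.$$
By Markov's inequality, except with probability $1/(4n)$, the set of such $z$ has $U$-measure at most $\delta/(2^n\Lambda)$. In that case $\mathbb E_\pi|\hat v_i-v_i|\le2\delta$ for *every* distribution $\pi$ with $d\pi/dU\le\Lambda$. This includes $\pi_i$, although $\pi_i$ depends on the sample. Therefore
$$\sigma_i\le\mathbb E_{\pi_i}\hat v_i+2\delta\le\tfrac12\Big(t_i+\mathbb E_x\min_y\hat v_i(x,y)\Big)+2\delta\le\mathbb E_U\hat v_i+3\delta\le\sigma_{i-1}+5\delta .$$
The third inequality uses $t_i\le2\delta+\mathbb E_x\max_y\hat v_i(x,y)$. A union bound over the steps shows that the ideal trial is revealing with probability at least $1/2$.

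The ideal trial draws at most $n^2s$ examples from distributions other than $U$, each of density at most $\Lambda$. It also fixes $n$ thresholds, each among at most $1/\mu$ values. Its law thus has density at most $\mu^{-n}\Lambda^{n^2s}$ with respect to the law of a real trial. The proposition follows. □

*Proof of Theorem 1.* By Proposition 1 with $\xi=1/100$, it suffices to consider a $\beta$-crowd. By Proposition 2, every round contains a revealing trial, except with total probability $1/100$. We use enough batches that all estimates are accurate, except with total probability $1/100$. Assume that both events hold.

*Termination.* The potential $\mathbb E_{\mathbf x}\|P(\cdot|\mathbf x)-Q(\cdot|\mathbf x)\|_2^2$ is initially at most $1$. An update uses a test with $\sigma\Delta(\psi)\ge\zeta/2$, and projection does not increase the distance to $P(\cdot|\mathbf x)$. With $\lambda=\zeta/2^{n+1}$, the potential drops by at least $\lambda\zeta-\lambda^22^n=\zeta^2/2^{n+2}$. So the algorithm stops within $T$ rounds.

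*Error.* In the last round, every test has $|\Delta(\psi)|\le\zeta$. Take a revealing trial from that round, and let $\pi=\pi_1\times\dots\times\pi_n$. By (a), the density $d\pi/dU^n$ is a combination of tests with coefficients of total absolute value at most $\Lambda^n$. Since $\Delta$ is linear,
$$\mathbb E_\pi[2^nP(\mathbf y|\mathbf x)]-\mathbb E_\pi q=\Delta\Big(\frac{d\pi}{dU^n}\Big)\le\Lambda^n\zeta=\delta .$$
Together with (1), (b) and (c), this gives
$$\beta\prod_{i=1}^n\big(1-\eta-\delta+\operatorname{err}(h_i)\big)\le1+6n\delta\le(1+6\delta)^n .$$
Hence some $i$ has $\operatorname{err}(h_i)\le\eta+\delta-1+\beta^{-1/n}(1+6\delta)$. If $\beta^{-1/n}\le2$, this is at most $\eta+\rho+13\delta=\eta+\rho+\epsilon$. Otherwise the claimed bound exceeds $1$.

*Running time.* Each trial has $\exp(O(\log^2d))$ tests. The total numbers of trials, tests and batches are $\exp(O(\log^4d))$. It remains to check that the recursively defined model can be evaluated efficiently.

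Store each test used in an update, together with the sample tuples of its trial. After $t$ updates, $Q(\cdot|\mathbf x)$ is obtained by replaying the updates, given the values of the factors of the first $t$ tests at $x_1,\dots,x_n$. We cache these values for all stored instances. For a new instance $x$, we compute them in order. The factors of test $t+1$ require $O(ns)$ evaluations of the $t$-th model, on tuples that contain only $x$ and stored instances, so all values they need are already known. Each evaluation thus takes time polynomial in $T$, $s$, $d$ and $b$. The same holds for the output classifiers. □

*Proof of Corollary 1.* We again work with a crowd. We may assume that $\ln(1/\beta)\le n$, so that $\rho\le2\ln(1/\beta)/n$. Run the algorithm with $\epsilon=1/(2n)$, and put $e=\eta+\rho+\epsilon$. Say that a batch *accepts* $h$ if at most $2en$ of its labels disagree with $h$. By Markov's inequality, a classifier of error at most $e$ is accepted with probability at least $\beta/2$.

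Using fresh batches, retain every classifier accepted with probability at least $\beta/2$, and none accepted with probability below $\beta/3$. Measure distance by disagreement under $\mathcal D_X$, and let $r=8e+16\ln(6/\beta)/n$. Using estimated distances, greedily select retained classifiers that are pairwise at least $r$ apart, so that every retained classifier is within $2r$ of a selected one. Some selected classifier then has error at most $e+2r$.

If a batch accepts two selected classifiers, they differ on at most $4en\le rn/2$ of its instances. By Chernoff's bound, this has probability at most $\exp(-rn/8)\le\beta^2/36$. If $\ell=\lceil6/\beta\rceil$ classifiers were selected, a batch would accept at least one of them with probability at least $\ell\beta/3-\ell^2\beta^2/72\ge2-49/72>1$, which is impossible. □

## 5. A Hard Crowd

The term $\rho$ is not a statistical limit. For example, when $\eta=0$ and $\beta>1/2$, minimizing the number of disagreements over all halfspaces gives arbitrarily small error. We now show that it is a computational barrier.

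A *statistical query* algorithm accesses a crowd by choosing functions from batches to $[-1,1]$. It receives their expectations, up to an adversarial error called the *tolerance*. A query may depend on all $n$ examples of a teacher.

**Theorem 2.** *Fix $n$, $\beta$, $\eta$ and $\epsilon$. There is $N=\exp(\Omega(\log^2d/\log\log d))$ with the following property. Consider any algorithm that makes at most $N$ queries of tolerance $1/N$ and outputs at most $N$ classifiers. There are a distribution $\mathcal D$ as in Sec. 2 with $b=\operatorname{polylog}d$, a $\beta$-crowd, and valid answers to the queries, such that with probability $1-o(1)$ every output classifier has error at least*
$$\min\{1/2,\ \eta+\beta^{-1/n}-1\}-\epsilon .$$

The construction is a discrete form of the shifted lattice construction of Nasser and Tiegel (2022). We reweight it to obtain the constant above, and analyze it for batches and lists.

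*Proof.* Decreasing $\eta$ or increasing $\beta$ only restricts the instances. We may therefore assume that $a:=\eta+\rho$ lies in $(0,1/2]$. Put $\kappa=a/(1+\rho)$.

*The distribution.* Let $K$ be large, and let $M=\lfloor K^{K/(n+2)}\rfloor$. All densities and expectations over $\omega$ refer to the uniform distribution on $\{0,\dots,M-1\}^{K^2}$. For a hidden set $I$ of $K$ coordinates, write $\Sigma=\sum_{i\in I}\omega_i$. Let $J=\{j\in\mathbb Z:|j-K/2|\le\sqrt{K/\epsilon}\}$, and define
$$\mathcal N=\{jM+1:j\in J\},\qquad\mathcal P=\{jM:j\in J\},\qquad\mathcal T=\{jM:j\notin J\},$$
$$D_0=M\,\mathbf 1[\Sigma\in\mathcal P\cup\mathcal T],\qquad D_1=M\,\mathbf 1[\Sigma\in\mathcal N\cup\mathcal T].$$
Draw $\omega$ with density $(aD_1+(1-a)D_0)/Z$, where $Z$ is the normalizing constant. Under $\mathcal D$, the label is $-1$ on $\mathcal N$ and $+1$ on $\mathcal P$. On $\mathcal T$, it is $-1$ with probability $\eta$.

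The instance $x$ lists all monomials in $\omega$ of degree at most $2|J|$. The function
$$f=\operatorname{sign}\prod_{c\in\mathcal N}\big((\Sigma-c)^2-\tfrac14\big)$$
is a halfspace in $x$, and is negative exactly when $\Sigma\in\mathcal N$. So $\mathcal D$ satisfies our assumptions. The dimension is $\exp(O(\sqrt K\log K))$. Padding with zeros, we can take $K=\Theta((\log d/\log\log d)^2)$. Then $b=\operatorname{polylog}d$, and $N=\lfloor M^{1/8}\rfloor$ has the stated size.

*The crowd.* The $n$ examples of a batch are independent. Each has joint density $\kappa D_1/Z$ for the label $-1$, and $((a-\kappa)D_1+(1-a)D_0)/Z$ for the label $+1$. The conditional probability of $-1$ is $1/(1+\rho)$ on $\mathcal N$, zero on $\mathcal P$, and $\kappa$ on $\mathcal T$. Since $\kappa\ge\eta/(1+\rho)$ and $1-\kappa=(1-\eta)/(1+\rho)$, every label has probability at least $p(y|x)/(1+\rho)$. As $(1+\rho)^{-n}=\beta$, inequality (1) holds.

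*Two estimates.* Condition on any set of coordinates that omits at least two members of $I$. The conditional expectation of $D_0$ is then $1$. The probabilities of consecutive values of a sum of two uniform coordinates differ by at most $M^{-2}$. The same therefore holds for $\Sigma$, and the conditional expectation of $D_1$ is within $|J|/M\le K/M$ of $1$. In particular, $|Z-1|\le K/M$.

Under the density $D_0$, the coordinates are uniform and pairwise independent. So $\Sigma$ has mean $K(M-1)/2$ and variance at most $KM^2/12$. Values in $\mathcal T$ are at least $M\sqrt{K/\epsilon}/2$ away from this mean. Chebyshev's inequality gives $\mathbb E[D_0\mathbf 1[\Sigma\in\mathcal T]]\le\epsilon/3$.

*Queries are uninformative.* In the *null* distribution, $\omega$ is uniform and the label is independently $-1$ with probability $\kappa$. Let $\lambda_I$ be the density of one crowd example with respect to the null. For each label, $Z\lambda_I$ is a convex combination of $D_0$ and $D_1$.

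Take inner products under the null. If $|I\cap I'|\le K-2$, conditioning on the label and on the coordinates in $I'$ gives $|\langle\lambda_I,\lambda_{I'}\rangle-1|\le3K/M$. For any fixed $I$, the remaining sets $I'$ form at most a $K^{3-K}$ fraction of all sets, and satisfy $0\le\langle\lambda_I,\lambda_{I'}\rangle\le2M$.

The Gram matrix of the functions $\lambda_I^{\otimes n}-1$ has entries $\langle\lambda_I,\lambda_{I'}\rangle^n-1$. For large $K$, the average absolute value in each row is at most
$$O(K/M)+(2M)^nK^{3-K}\le M^{-1/2}.$$
The norm of a symmetric matrix is at most its largest absolute row sum. So for any query, the squared difference between its crowd expectation and its null expectation has average at most $M^{-1/2}$ over $I$. The difference therefore exceeds $1/N$ for at most an $M^{-1/4}$ fraction of the sets $I$.

*The error.* Fix the algorithm's coins, and answer every query by its null expectation. For each output classifier $h$, consider also the two queries
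$$\mathbf 1[y_1=-1,\ h(x_1)=+1]\qquad\text{and}\qquad\mathbf 1[y_1=+1,\ h(x_1)=-1].$$
For all but a $3NM^{-1/4}=o(1)$ fraction of the sets $I$, the null expectations are valid answers to all of these queries.

Fix such an $I$, and let $r$ be the probability that $h=+1$ under uniform $\omega$. The first extra query gives $\mathbb E[D_1\mathbf 1_{h=+1}]=r+o(1)$, and hence $\mathbb E[D_1\mathbf 1_{h=-1}]=1-r+o(1)$. The second then gives $\mathbb E[D_0\mathbf 1_{h=-1}]=1-r+o(1)$. Counting only mistakes on $\mathcal N\cup\mathcal P$,
$$Z\operatorname{err}(h)\ge a\,\mathbb E[D_1\mathbf 1_{h=+1}]+(1-a)\,\mathbb E[D_0\mathbf 1_{h=-1}]-\frac\epsilon3\ge a-\frac\epsilon3-o(1).$$
Averaging over the coins and over $I$ proves the theorem. □

## 6. A Second Algorithm

When the good teachers are noiseless and form a majority, polynomial time suffices. Throughout this section $\eta=0$, $\alpha=1-\beta<1/2$ is known, and $\theta=1-2\alpha$.

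**Theorem 3.** *Fix $n$, $\alpha<1/2$ and $\epsilon$. With $\operatorname{poly}(d)$ teachers and $\operatorname{poly}(d,b)$ time, one can output a single classifier that, with probability at least $9/10$, has error at most*
$$\frac{C\,\theta^{-3}\ln^2(2/\theta)}{n},$$
*where $C$ is an absolute constant. If $\alpha<1/3$, one can also attain error*
$$\frac{1}{2(1-2\alpha)n}\ln\frac{1-\alpha}{1-3\alpha}+\epsilon .$$

The degree of the polynomials depends on $n$. As $\alpha\to0$, the second bound is $(1+O(\alpha))\alpha/n+\epsilon$, uniformly in $n$. Since $\rho\ge\alpha/n$, this matches Theorem 2, including the leading constant.

The idea is to multiply labels. For a block $X=(x_1,\dots,x_\ell)$ of one teacher's instances,
$$F(X)=\prod_if(x_i)=\operatorname{sign}\langle w^{\otimes\ell},x_1\otimes\dots\otimes x_\ell\rangle$$
is a halfspace in dimension $d^\ell$. Given $X$, the product $Y$ of the teacher's labels differs from $F(X)$ with probability at most $\alpha$, however large $\ell$ is.

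We use the Massart learner of Diakonikolas et al. (2023, Theorem 1.8) in the following form. If $F$ is a halfspace and $\mathbb E[YF(X)|X]\ge c>0$ for all $X$, then for any $\xi>0$ it finds, with high probability, a classifier $H$ with $\mathbb E[YH(X)]\ge c-\xi$. Its sample size is polynomial in the dimension and $1/\xi$, and its running time is polynomial in these and the bit length.

We pass from $H$ to a classifier for single instances by a form of the XOR lemma (see Impagliazzo et al., 2010), proved here with a standard energy increment argument.

**Lemma 3.** *Let $H:\mathcal X^\ell\to\{\pm1\}$ satisfy $\mathbb E[HF]\ge c>\xi>0$. Draw $m$ blocks from $\mathcal D_X^\ell$. Partition $\mathcal X$ by the values of the $\ell m$ functions of $x$ obtained by evaluating $H$ on one of these blocks with one entry replaced by $x$. With probability at least $1-\ell/(\xi\sqrt m)$, some classifier that is constant on each cell has error at most $\frac1{2\ell}\ln\frac1{c-\xi}$.*

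*Proof of Lemma 3.* Let $f_t$ be the conditional expectation of $f$ on the partition given by the first $t$ blocks. The increments $f_{t+1}-f_t$ are orthogonal, so some $t<m$ has $\mathbb E\|f_{t+1}-f_t\|_2\le1/\sqrt m$.

Replace $f$ by $f_t$ in $\mathbb E[HF]$, one coordinate at a time. Each replacement changes the value by at most the average of $|\mathbb E_x[G(x)(f-f_t)(x)]|$, where $G$ is obtained from $H$ by fixing the other coordinates at random. We may use block $t+1$ to fix them. Then $G$ is constant on the cells that define $f_{t+1}$, and the inner expectation has absolute value at most $\|f_{t+1}-f_t\|_2$. Therefore
$$c\le(\mathbb E_x|f_t|)^\ell+\ell\,\mathbb E\big[\|f_{t+1}-f_t\|_2\ \big|\ \text{first }t\text{ blocks}\big].$$
By Markov's inequality, the last term is at most $\xi$ with the stated probability. Finally, $\mathbb E_x|f_t|=1-2\operatorname{err}(\operatorname{sign}f_t)\le\exp(-2\operatorname{err}(\operatorname{sign}f_t))$. □

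*Proof of Theorem 3.* By Proposition 1, we may assume that the data comes from a crowd. We use a constant number of randomized steps, each with a sufficiently small constant failure probability.

Suppose first that we have a partition with a constant number of cells, and that some classifier constant on its cells has error at most $e$. Label each cell by a majority vote over the first examples of fresh batches. Given its instance, each such label is wrong with probability at most $\alpha$. So the disagreement of any $h$ with these labels exceeds that of $f$ by at least $\theta\operatorname{err}(h)$ and at most $\operatorname{err}(h)$. The vote minimizes empirical disagreement over a class of constant size. Its error is therefore at most $(e+\xi)/\theta$, for any chosen constant $\xi>0$.

If $\alpha<1/3$, take $\ell=n$ and learn $H$ with $\mathbb E[YH]\ge1-2\alpha-\xi$. Since $\mathbb E[YH]\le(1-\alpha)\mathbb E[HF]+\alpha$, we have
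$$\mathbb E[HF]\ge\frac{1-3\alpha-\xi}{1-\alpha}.$$
For small enough $\xi$, Lemma 3 and the vote give the second bound.

For general $\alpha<1/2$, the correlation of $H$ with the labels may come entirely from evil teachers. We remove such teachers in rounds. Split each batch into $B=\lceil C'\theta^{-2}\ln(2/\theta)\rceil$ blocks of length $\ell=\lfloor n/B\rfloor$, where $C'$ is a large absolute constant. If $n<B$, the first bound is trivial.

We learn $H_1,\dots,H_r$, where $r=\lfloor8/\theta\rfloor+1$. For a batch, let $c_j$ be the average of $H_j(X)Y$ over its blocks. A batch *survives to round $t$* if $c_j\le\theta/4$ for all $j<t$. To generate a training example for $H_t$, choose a random block $X$ of a fresh batch. Label it by $Y$ if the batch survives to round $t$, and by a fair coin otherwise. Run the Massart learner with $c=\theta/2$ and $\xi=\theta/8$, stopping it at its time bound.

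Suppose that $\mathbb E[H_jF]\le\theta/8$ for all $j<t$. Given the chosen block, the other blocks of a good teacher remain independent. By Hoeffding's inequality and a union bound over $j$, a good teacher survives with conditional probability at least $1-\theta/2$. For every $X$, the training label thus has correlation at least
$$(1-\alpha)(1-\theta/2)-\alpha\ge\theta/2$$
with $F(X)$. The learner's guarantee now gives
$$\mathbb E\big[c_t\,\mathbf 1[\text{the batch survives to round }t]\big]\ge3\theta/8 .$$
Since $c_t\le1$, a batch survives to round $t$ but not to round $t+1$ with probability at least $\theta/8$.

These events are disjoint, so this cannot happen in all $r$ rounds. Hence some $H_j$ has $\mathbb E[H_jF]>\theta/8$. Form the partition of Lemma 3 for each $H_j$, with $c=\theta/8$ and $\xi=\theta/16$, and take the vote on their common refinement. Its error is at most
$$\frac1\theta\Big(\frac{\ln(16/\theta)}{2\ell}+\frac1n\Big).$$
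Since $\ell\ge n/(2B)$, the first bound follows. □
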